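# The spectral range of the preconditioned modulus-based line search method for complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modulus-based nonmonotone line search method is studied with an arbitrary positive diagonal scaling and an arbitrary constant preconditioner. A matrix is called admissible if, for some choice of the two, the method solves its linear complementarity problem for every constant vector and from every starting point. For $n\ge3$, the eigenvalues of the admissible matrices of order $n$ are shown to fill an open sector about the positive real axis. Its half-angle is at most $2\arctan\left(n\sin\frac{\pi}{2n}\right)$, with equality if and only if $n$ is not a power of two. The half-angle tends to $2\arctan\frac\pi2\approx115.04^\circ$, whereas diagonal preconditioners give $90^\circ$. Matrices approaching the bound are built from Reinhardt's polygons of maximal perimeter.

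**Keywords:** Complementarity problem; Modulus-based decomposition; Nonmonotone line search; Preconditioning; Reinhardt polygon

## 1. Introduction

Given $f:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem asks for $x\in\mathbb R^n$ with

$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0. \tag{1.1}$$

For $f(x)=Mx+q$ this is the linear complementarity problem (LCP). The LCP is uniquely solvable for every $q$ exactly when $M$ is a P-matrix, that is, when all its principal minors are positive [1].

Modulus methods replace (1.1) by an equation $F(u)=0$ through the substitution $x=|u|+u$; see Murty [2]. Bai [3] introduced the matrix splitting versions and analysed them for positive definite matrices and $H_+$-matrices. Kumar, Sengar and Deepmala [4] survey the later variants. Zhang and Peng [5] dispensed with the splitting. Their modulus-based nonmonotone line search method (MBNLS) moves along $-F(u)$ with the Barzilai–Borwein step [6] and controls $\|F(u)\|^2$ by the annealing rule of [7].

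The convergence theorem of [5] assumes that the generalized Jacobians of $F$ are positive definite. This is a property of the reformulation, and it can fail even for a symmetric positive definite $M$ (Example 5.1). However, one may rescale the substitution and multiply $F$ by a nonsingular matrix without changing the problem. We therefore ask how far from monotone a problem can be if MBNLS is to solve it after the best scaling and preconditioning. We measure this by the arguments of the eigenvalues of $M$.

Earlier work leaves a wide gap. Zhao and Li [8] showed that the normal map, which is $F$ up to scaling, is monotone for suitable parameters when $f$ is cocoercive. Diagonal rescalings of the LCP were recently studied by E.-Nagy and Végh [9], but they can make $M$ positive definite only if its eigenvalues satisfy $|\arg\lambda|<\pi/2$. On the other side, Kellogg [10] proved that the eigenvalues of the P-matrices of order $n\ge2$ fill the sector $|\arg\lambda|<\pi-\pi/n$.

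The closest work is in robust control. Fu and Barabanov [11] used a full matrix multiplier, tested at the vertices of a cube, as in condition (2.5) below. From the matrix cube theorem of Ben-Tal and Nemirovski [12] one can deduce $|\lambda-\omega|\le\frac\pi2|\lambda+\omega|$ when the scaling is a scalar $\omega$. This shows where the constant $\pi/2$ comes from, but it does not restrict $\arg\lambda$, since $\omega$ is free.

In this paper we prove that, for $n\ge3$, the eigenvalues within reach of the method form a sector $|\arg\lambda|<\vartheta_n$ with

$$\vartheta_n\le\Theta_n:=2\arctan\Big(n\sin\frac{\pi}{2n}\Big), \tag{1.2}$$

and that equality holds if and only if $n$ is not a power of two. Thus preconditioning carries the method into the left half-plane, but never as far as $115.04^\circ$. The powers of two are exceptional for the same reason as in Reinhardt's problem of the largest perimeter of a convex $n$-gon of unit diameter [13]. We borrow his polygons and his argument with roots of unity. The main new step is a quadrature inequality that covers all diagonal scalings at once (Lemma 4.5).

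Section 2 describes the method, and Section 3 determines for which LCP matrices it always converges. Section 4 proves the main result, Theorem 4.8. Examples are given in Section 5 and conclusions in Section 6.

## 2. The preconditioned modulus-based line search method

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $|u|$ for the componentwise absolute value. A matrix $A$, symmetric or not, is positive definite if $v^TAv>0$ for all $v\ne0$. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$.

Let $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$ with all $\omega_i>0$, and let $X\in\mathbb R^{n\times n}$ be nonsingular. Put

$$F_\Omega(u)=f(|u|+u)-\Omega(|u|-u),\qquad G(u)=XF_\Omega(u),\qquad h(u)=\|G(u)\|^2. \tag{2.1}$$

By [5, Theorem 2.1], applied to $\Omega^{-1}f$, the solutions of (1.1) are the vectors $|u|+u$ with $G(u)=0$. The following algorithm is the method of [5] with $G$ in place of $F$ and with zero tolerance.

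**Algorithm 1** (preconditioned MBNLS).

**s0.** Choose $u_0\in\mathbb R^n$, $\beta,\gamma\in(0,1)$, $T_0>0$, $\theta\ge2$, $0<\alpha_0\le\alpha_{\max}$ and $0<c<1/\alpha_{\max}$. Put $k=0$.

**s1.** Stop if $h(u_k)=0$.

**s2.** Draw $r_k\in[e^{-\theta},e^{-1/\theta}]$. Put $m_k=0$ and go to s4 if

$$h(u_k-\alpha_kG(u_k))\le(1-c\alpha_k)h(u_k)-\gamma^kT_0\ln r_k. \tag{2.2}$$

**s3.** Let $m_k$ be the least integer $m\ge0$ with

$$h(u_k-\beta^m\alpha_kG(u_k))\le(1-c\beta^{2m}\alpha_k)h(u_k). \tag{2.3}$$

**s4.** Put $s_k=-\beta^{m_k}\alpha_kG(u_k)$, $u_{k+1}=u_k+s_k$ and

$$\alpha_{k+1}=\min\Big\{\frac{\|s_k\|^2}{s_k^T(G(u_{k+1})-G(u_k))},\ \alpha_{\max}\Big\}.$$

Increase $k$ by one and return to s1.

For $f(x)=Mx+q$, the map $F_\Omega$ is affine on each orthant. On the orthant with sign matrix $\Delta$ its Jacobian is

$$J_\Delta=M+\Omega+(M-\Omega)\Delta. \tag{2.4}$$

**Definition 2.1.** A matrix $M\in\mathbb R^{n\times n}$ is *admissible* if there are $\Omega$ and $X$ such that

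$$XJ_\Delta\ \text{ is positive definite for every sign matrix }\Delta. \tag{2.5}$$

Condition (2.5) forces $X$ to be nonsingular, and it is equivalent to strong monotonicity of $G$. Indeed, $G(u)-G(u')=XJ_\Delta(u-u')$ for some $\Delta$ in the convex hull of the sign matrices, and $J_\Delta$ is affine in $\Delta$. For the converse, take $u$ and $u'$ in one orthant.

**Proposition 2.2.** *Condition (2.5) can be met with a diagonal $X$ if and only if $DM$ is positive definite for some positive diagonal matrix $D$.*

**Proof.** Necessity follows from $J_{-I}=2\Omega$ and $J_I=2M$. Conversely, let $X=D$ and $\Omega=\omega I$, and split $v=v'+v''$ with $\Delta v'=v'$ and $\Delta v''=-v''$. Then

$$\tfrac12v^TDJ_\Delta v=v'^TDMv'+v''^TDMv'+\omega\,v''^TDv''.$$

For large $\omega$ this is positive for all $\Delta$ and all $v\neq0$. □

By Lyapunov's theorem, the eigenvalues reached with diagonal $X$ lie in the open right half-plane. For $n\ge2$, positive definite matrices already fill it.

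**Remark 2.3.** Three related questions lead to the same condition.

(1) A linear change of variables gains nothing, since $XJ_\Delta Y$ is positive definite if and only if $Y^{-T}XJ_\Delta$ is.

(2) For a splitting $M=M_1-M_2$, the iteration of [3] is $u\mapsto u-YF_\Omega(u)$ with $Y=(\Omega+M_1)^{-1}$, and every nonsingular $Y$ arises in this way. If this map is a contraction in a norm $(v^TNv)^{1/2}$, where $N$ is symmetric positive definite, then (2.5) holds with $X=NY$. Conversely, under (2.5) it is a Euclidean contraction for $Y=\tau X$ with small $\tau>0$. So $M$ is admissible exactly when some modulus-based splitting iteration is a contraction in some inner-product norm.

(3) The Jacobians of the natural residual $\min\{\Omega x,M^Tx+q\}$ are the matrices $\frac12J_\Delta^T$. The matrix $X^{-1}J_\Delta^T$ is positive definite if and only if $XJ_\Delta$ is. Preconditioning these Jacobians therefore reaches the same eigenvalues.

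## 3. Convergence analysis

The first theorem is a routine variant of the analysis in [5]. It does not need continuity of the generalized Jacobian.

**Theorem 3.1.** *Suppose that $f$ is locally Lipschitz continuous and that $G$ is strongly monotone on $\mathbb R^n$. Then Algorithm 1 is well defined. For every choice of the $r_k$, it either stops at the unique zero $u^*$ of $G$ or converges to it R-linearly.*

**Proof.** Let $\mu>0$ be the monotonicity modulus. A continuous strongly monotone map has a unique zero $u^*$, and $\|u-u^*\|\le\sqrt{h(u)}/\mu$. Put $\bar h=h(u_0)+\theta T_0/(1-\gamma)$. Let $K$ be a Lipschitz constant of $G$ on the ball about $u^*$ of radius $(\mu^{-1}+\alpha_{\max})\bar h^{1/2}$, and put $\underline\alpha=\min\{\alpha_0,1/K\}$.

Assume that $0<h(u_k)\le\bar h$ and $\alpha_k\in[\underline\alpha,\alpha_{\max}]$. For $0<\tau\le\alpha_{\max}$, expanding the square gives

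$$h(u_k-\tau G(u_k))\le(1-2\mu\tau+K^2\tau^2)h(u_k).$$

So (2.3) holds once $\beta^m(K^2\alpha_{\max}+c)\le2\mu$, and

$$\beta^{m_k}\ge\underline\beta:=\min\{1,\ 2\beta\mu/(K^2\alpha_{\max}+c)\}.$$

Whether the step is accepted by (2.2) or by (2.3),

$$h(u_{k+1})\le(1-c\underline\beta^2\underline\alpha)h(u_k)+\theta T_0\gamma^k. \tag{3.1}$$

Summing these bounds up to index $k$ gives $h(u_{k+1})\le\bar h$. Moreover $0<s_k^T(G(u_{k+1})-G(u_k))\le K\|s_k\|^2$, so $\alpha_{k+1}\in[\underline\alpha,\alpha_{\max}]$. By induction (3.1) holds at every iteration, and the assertion follows. □

For the LCP this sufficient condition is also necessary.

**Theorem 3.2.** *Let $f(x)=Mx+q$, and fix $\Omega$, $X$ and the scalar parameters of Algorithm 1. If (2.5) holds, the algorithm solves the LCP for every $q$ and $u_0$, finitely or R-linearly. Otherwise there are $q$ and $u_0$ for which its first line search never ends, whatever $r_0$ is drawn.*

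**Proof.** The first statement follows from Theorem 3.1. For the second, let $v^TXJ_\Delta v\le0$ with $v\ne0$, and scale $v$ so that $c\alpha_0\|v\|^2>\theta T_0$. Choose $u_0$ such that $u_0-\tau v$ lies in the orthant of $\Delta$ for $0\le\tau\le\alpha_0$. Then choose $q$ such that $G(u_0)=v$. For these $\tau$,

$$h(u_0-\tau v)=\|v-\tau XJ_\Delta v\|^2\ge\|v\|^2=h(u_0).$$

Hence (2.2) fails, and (2.3) fails for every $m$. □

**Remark 3.3.** Suppose that a nonlinear $f$ is differentiable at $0$ and that $G$ is strongly monotone near $0$. Then the limit of $(G(\tau u)-G(0))/\tau$ as $\tau\downarrow0$ is strongly monotone, so $f'(0)$ is admissible. The upper bound below therefore restricts nonlinear problems too.

## 4. Spectral analysis

### 4.1. Reduction to the plane

**Lemma 4.1.** *A matrix $M$ is admissible if and only if there are a positive diagonal matrix $\Omega$ and a real matrix $B$ such that*

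$$\sum_{i=1}^n\min\big\{(Bz)_iz_i,\ (Bz)_i(\Omega^{-1}Mz)_i\big\}>0\qquad\text{for all }z\ne0. \tag{4.1}$$

**Proof.** Both (2.5) and (4.1) survive small changes of $\Omega$, so we may assume that $\Omega-M$ is nonsingular. Put $y=\Omega^{-1}Mz$ and

$$v=z-y=\Omega^{-1}(\Omega-M)z,\qquad B=(\Omega-M)^TX^T\Omega^{-1}(\Omega-M).$$

The maps $z\mapsto v$ and $X\mapsto B$ are bijections. From $Mz=\Omega y$ we get $(M+\Omega)v=(\Omega-M)(z+y)$, and hence

$$v^TXJ_\Delta v=(Bz)^T\big(z+y-\Delta(z-y)\big).$$

The minimum of the right side over all sign matrices is twice the sum in (4.1). □

**Lemma 4.2.** *For each $n\ge2$ there is $\vartheta_n\in[\pi/2,\pi]$ such that the eigenvalues of the admissible matrices of order $n$ form the set $\{\lambda\ne0:|\arg\lambda|<\vartheta_n\}$.*

**Proof.** Let $M$ satisfy (4.1). If $Mz=\lambda z$ with $\lambda\le0$, every term of (4.1) is nonpositive. So the real eigenvalues of $M$ are positive.

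For $s>0$, the pair $(sM,s\Omega)$ satisfies (4.1) with the same $B$. So does $(M+sI,\Omega+sI)$, because $(\Omega^{-1}Mz)_i$ is then replaced by a convex combination of itself and $z_i$. The set of eigenvalues is thus invariant under conjugation, positive scaling and positive shifts. By Proposition 2.2 it contains the open right half-plane, so it is a sector. Finally, $M-sI$ is admissible for small $s>0$, so the sector does not contain its boundary rays. □

Let $\vartheta\in(\pi/2,\pi)$ and $\rho=-\cot\vartheta>0$. We call $(p,a,b)\in(\mathbb R^2)^3$ a *$\vartheta$-triple* if

$$\|p\|=\|a\|=1,\qquad\|b\|^2+2\rho\,|\det(a,b)|\le1. \tag{4.2}$$

Its *tilt* is $\epsilon=\arcsin|\langle p,a\rangle|\in[0,\pi/2]$, and its *function* is

$$V(g)=\langle p,g\rangle\langle b,g\rangle-|\langle p,g\rangle\langle a,g\rangle|,\qquad g\in\mathbb R^2.$$

**Lemma 4.3.** *If $\pi/2<\vartheta<\vartheta_n$, there are $n$ $\vartheta$-triples $(p_i,a_i,b_i)$, with functions $V_i$, and weights $w_i\ge0$ of sum one such that*

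$$H(g):=\sum_{i=1}^nw_iV_i(g)>0\qquad\text{for all }g\ne0. \tag{4.3}$$

**Proof.** Let $M$ satisfy (4.1), and let $M\xi=\lambda\xi$ with $\xi\ne0$ and $\arg\lambda=\vartheta$. Identify $\mathbb R^2$ with $\mathbb C$ and put $z=\operatorname{Re}(\bar g\xi)$. Since $\lambda$ is not real, $z\ne0$ for $g\ne0$. With $y_i=\lambda\xi_i/\omega_i$ and $\tilde p_i=(B\xi)_i$, twice the $i$th term of (4.1) equals

$$\langle\tilde p_i,g\rangle\langle\xi_i+y_i,g\rangle-|\langle\tilde p_i,g\rangle\langle\xi_i-y_i,g\rangle|.$$

If $\tilde p_i=0$ or $\xi_i=0$, this vanishes, and we take $w_i=0$ and any $\vartheta$-triple. Otherwise $\xi_i$ and $y_i$ make the angle $\vartheta$, so

$$\|\xi_i+y_i\|^2-\|\xi_i-y_i\|^2=4\langle\xi_i,y_i\rangle=-2\rho\,|\det(\xi_i-y_i,\xi_i+y_i)|.$$

Thus (4.2) holds for

$$p_i=\frac{\tilde p_i}{\|\tilde p_i\|},\qquad a_i=\frac{\xi_i-y_i}{\|\xi_i-y_i\|},\qquad b_i=\frac{\xi_i+y_i}{\|\xi_i-y_i\|}.$$

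Take $w_i$ proportional to $\|\tilde p_i\|\,\|\xi_i-y_i\|$. □

### 4.2. A quadrature inequality

From now on $n\ge3$, and

$$\ell_*=\frac{\pi}{2n},\qquad t=n\sin\ell_*\in\Big[\frac32,\frac\pi2\Big),\qquad\kappa=\frac{\sin\ell_*}{\ell_*}=\frac{2t}\pi,\qquad\eta=\kappa-\cos\ell_*.$$

Since $\eta\ell_*=\int_0^{\ell_*}s\sin s\,ds$, we have $0<\eta\le\ell_*^2/3=\pi^2/(12n^2)$.

**Lemma 4.4.** *If $\ell_1,\dots,\ell_{2n}\ge0$ have sum $\pi$ and $d_1,\dots,d_{2n}\ge0$, then*

$$\sum_jd_j\sin\ell_j\le\kappa\sum_jd_j\ell_j+\eta\Big[\sum_jd_j\ell_j-\frac1\pi\Big(\sum_j\sqrt{d_j}\,\ell_j\Big)^2\Big]. \tag{4.4}$$

**Proof.** Taylor's formula gives

$$\sin\ell=\sin\ell_*+(\ell-\ell_*)\cos\ell_*-(\ell-\ell_*)^2\psi(\ell),\qquad\psi(\ell)=\int_0^1(1-s)\sin\big(\ell_*+s(\ell-\ell_*)\big)\,ds.$$

The function $\psi$ is concave on $[0,\pi]$. Substituting $\ell=0$ and $\ell=\pi$ in the formula shows that $\psi(0)=\eta/\ell_*\le\pi/18$ and $\psi(\pi)>(\cos\ell_*)/\pi>\pi/18$. Hence $\psi\ge\eta/\ell_*$ on $[0,\pi]$, which gives

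$$\sin\ell\le(\kappa+\eta)\ell-\eta\ell^2/\ell_*.$$

Put $\ell=\ell_j$, multiply by $d_j$ and sum. The Cauchy–Schwarz inequality $2n\sum_jd_j\ell_j^2\ge(\sum_j\sqrt{d_j}\,\ell_j)^2$ then yields (4.4). □

Write $e(\phi)=(\cos\phi,\sin\phi)$, and regard lines through the origin as points of the circle $\mathbb R/\pi\mathbb Z$. Any $2n$ points of this circle, with repetitions allowed, divide it into arcs of lengths $\ell_1,\dots,\ell_{2n}\ge0$. Let $\mu_j$ be the midpoint of the $j$th arc, and define

$$\mathcal Q(V)=\sum_{j=1}^{2n}\sin\ell_j\;V(e(\mu_j)).$$

**Lemma 4.5.** *Let $(p,a,b)$ be a $\vartheta$-triple with tilt $\epsilon$ and function $V$. Suppose that the lines $p^\perp$ and $a^\perp$ are among the $2n$ division points.*

*(a) If $\epsilon\ge\pi-\vartheta$, then $\mathcal Q(V)\le0$, and equality forces $\epsilon=\pi/2$.*

*(b) If $\vartheta=\Theta_n$ and $\epsilon\le\pi-\Theta_n$, then $\mathcal Q(V)\le0$, and equality forces $\epsilon=0$, $b=p/t$ and $\ell_j=\ell_*$ for all $j$.*

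**Proof.** We first evaluate $\mathcal Q(V)$. Replacing $a$ by $-a$ if necessary, and rotating the plane, we may assume that

$$\langle p,e(\phi)\rangle\langle a,e(\phi)\rangle=\tfrac12(\sin\epsilon+\cos2\phi).$$

This is nonnegative on the arc $A_+=\{|\phi|\le\pi/4+\epsilon/2\}$ and nonpositive on the complementary arc $A_-$. The arcs $A_\pm$ have lengths $\pi/2\pm\epsilon$, their endpoints are division points, and $\int_{A_\pm}\cos2\phi\,d\phi=\pm\cos\epsilon$. Let $S_\pm$ be the sum of $\sin\ell_j$ over the arcs that make up $A_\pm$.

For a linear combination of $\cos2\phi$ and $\sin2\phi$, the integral over the $j$th arc equals $\sin\ell_j$ times the value at $\mu_j$. The product $\langle p,e(\phi)\rangle\langle b,e(\phi)\rangle$ is $\frac12\langle p,b\rangle$ plus such a combination. It follows that

$$2\mathcal Q(V)=\big(\langle p,b\rangle-\sin\epsilon\big)S_++\big(\langle p,b\rangle+\sin\epsilon\big)S_--2\cos\epsilon. \tag{4.5}$$

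Put $b'=\langle a,b\rangle$, $b''=|\det(a,b)|$ and $R=\sqrt{1+\rho^2}$. By (4.2) and the definition of the tilt,

$$b'^2+(b''+\rho)^2\le R^2,\qquad\langle p,b\rangle\le b'\sin\epsilon+b''\cos\epsilon. \tag{4.6}$$

(a) By (4.6) and the Cauchy–Schwarz inequality, $b'+\rho(b''+\rho)\le R^2$, that is, $b'+\rho b''\le1$. The hypothesis gives $\cos\epsilon\le\rho\sin\epsilon$, so $\langle p,b\rangle\le\sin\epsilon$. Since $S_-\le\pi/2-\epsilon$, formula (4.5) yields

$$\mathcal Q(V)\le(\pi/2-\epsilon)\sin\epsilon-\cos\epsilon.$$

The right side is negative for $\epsilon<\pi/2$ and zero for $\epsilon=\pi/2$.

(b) Now $R=(t^2+1)/(2t)$ and $\rho=(t^2-1)/(2t)$. The angle $\epsilon_0=\pi-\Theta_n$ satisfies $\cot(\epsilon_0/2)=t$ and $\cos\epsilon_0=\rho/R$. By (4.6) and the Cauchy–Schwarz inequality,

$$\langle p,b\rangle\le\sigma:=R-\rho\cos\epsilon.$$

We have $\sigma^2-\sin^2\epsilon=(R\cos\epsilon-\rho)^2$, and $R\cos\epsilon\ge\rho$ because $\epsilon\le\epsilon_0$. Therefore $\sigma\ge\sin\epsilon$ and

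$$\big(\sqrt{\sigma+\sin\epsilon}-\sqrt{\sigma-\sin\epsilon}\big)^2=2\sigma-2(R\cos\epsilon-\rho)=2t(1-\cos\epsilon).$$

Apply Lemma 4.4 with $d_j=\sigma\mp\sin\epsilon$ on $A_\pm$. Then $\sum_jd_j\ell_j=\pi\sigma-2\epsilon\sin\epsilon$, and the square bracket in (4.4) equals

$$\frac{(\pi/2+\epsilon)(\pi/2-\epsilon)}{\pi}\cdot2t(1-\cos\epsilon).$$

Also $\kappa\pi\sigma-2\cos\epsilon=(1+t^2)(1-\cos\epsilon)$. Inserting these expressions into (4.5), we obtain

$$2\mathcal Q(V)\le(1-\cos\epsilon)\Psi(\epsilon),\qquad\Psi(\epsilon)=1+t^2-\frac{4t}{\pi}\,\epsilon\cot\frac\epsilon2+\frac{\eta t}{2\pi}(\pi^2-4\epsilon^2), \tag{4.7}$$

where $\epsilon\cot(\epsilon/2)$ means $2$ at $\epsilon=0$.

We claim that $\Psi<0$ on $[0,\epsilon_0]$. All nonconstant coefficients of $\epsilon\cot(\epsilon/2)$, as a power series in $\epsilon^2$, are negative. So $\Psi$ is a convex function of $\epsilon^2$, and it suffices to check the endpoints. At the left endpoint,

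$$\frac{\Psi(0)}t=t+\frac1t-\frac8\pi+\frac{\pi\eta}2<2.21-2.54+0.15<0.$$

At the right endpoint, the bounds $t\ge3/2$ and $\eta\le\pi^2/(12n^2)$ give

$$\frac{\Psi(\epsilon_0)}{t^2}\le\Big[\sec^2\frac{\epsilon_0}2-\frac{4\epsilon_0}\pi\Big]+\frac{\pi(\pi^2-4\epsilon_0^2)}{36n^2}.$$

Here $\epsilon_0$ lies between $2\arctan(2/\pi)=1.1338\ldots$ and $2\arctan(2/3)=1.1760\ldots$, and it takes the latter value for $n=3$. The bracket is convex in $\epsilon_0$, and its values at these two points are below $-0.038$ and $-0.052$, respectively. The last term is below $0.043$ for $n=3$ and below $0.026$ for $n\ge4$. This proves the claim.

Hence $\mathcal Q(V)\le0$, and equality forces $\epsilon=0$. In that case (4.5) reads

$$2\mathcal Q(V)=\langle p,b\rangle\sum_j\sin\ell_j-2,$$

where $\langle p,b\rangle\le R-\rho=1/t$ and $0\le\sum_j\sin\ell_j\le2t$. Both upper bounds must be attained. The first then gives $b=p/t$ by (4.6). The second gives $\ell_j=\ell_*$ for all $j$, by strict concavity of the sine on $[0,\pi]$. □

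### 4.3. Matrices from polygons and the main theorem

Let $L_n$ be the largest perimeter of a convex $n$-gon of diameter one.

**Proposition 4.6** (Reinhardt [13]; Bingane [14, Theorem 1]). *If $n\ge3$ is not a power of two, then $L_n=2n\sin\frac{\pi}{2n}$. Along the powers of two, $L_n=2n\sin\frac\pi{2n}-O(n^{-8})$.*

**Lemma 4.7.** *For $0<\tau<L_n/2$ there is an admissible orthogonal matrix of order $n$ with the eigenvalues $e^{\pm2\mathrm i\arctan\tau}$.*

**Proof.** Take a convex $n$-gon of diameter one and perimeter $L>2\tau$. Write its edge vectors as $l_je(2\phi_j)$, where $l_j>0$. The polygon is closed and each of its widths is at most one, so

$$\sum_jl_je(2\phi_j)=0,\qquad\sum_jl_j|\sin2(\phi_j-\phi)|\le2\quad\text{for all }\phi. \tag{4.8}$$

Let $U\in\mathbb R^{n\times2}$ have the rows $\sqrt{2l_j/L}\;e(\phi_j)^T$. The first relation in (4.8) gives $U^TU=I$. Let $E$ be the rotation of the plane by $\pi/2$, and set

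$$C=\tau UEU^T,\qquad M=(I-C)^{-1}(I+C).$$

The matrix $C$ is skew-symmetric with nonzero eigenvalues $\pm\mathrm i\tau$. So $M$ is orthogonal and has the required eigenvalues.

Choose $\Omega=I$ and $X=\frac12W(I-C)$, where $W=UU^T+\Gamma(I-UU^T)$ and $\Gamma>0$. Since $WC=C$, we have $XJ_\Delta=W+C\Delta$. Write $v=Ug+v'$ with $U^Tv'=0$ and $g=\|g\|e(\phi)$. By (4.8),

$$\sum_j|(UE^Tg)_j(Ug)_j|=\frac{\|g\|^2}L\sum_jl_j|\sin2(\phi_j-\phi)|\le\frac2L\|g\|^2.$$

Consequently

$$v^TXJ_\Delta v\ge\Big(1-\frac{2\tau}L\Big)\|g\|^2-\tau\|g\|\|v'\|+\Gamma\|v'\|^2.$$

This is positive for all $v\ne0$ once $4\Gamma(1-2\tau/L)>\tau^2$. □

**Theorem 4.8.** *Let $n\ge3$. The eigenvalues of the admissible matrices of order $n$ form the open sector $\{\lambda\ne0:|\arg\lambda|<\vartheta_n\}$, where*

$$2\arctan\frac{L_n}2\le\vartheta_n\le\Theta_n=2\arctan\Big(n\sin\frac\pi{2n}\Big). \tag{4.9}$$

*Moreover, $\vartheta_n=\Theta_n$ if and only if $n$ is not a power of two. Along the powers of two, $\Theta_n-\vartheta_n=O(n^{-8})$. In particular, $\vartheta_n\to2\arctan(\pi/2)$ as $n\to\infty$.*

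**Proof.** Lemma 4.2 gives the sector, and Lemma 4.7 gives the lower bound.

For $\pi/2<\vartheta<\vartheta_n$, take triples and weights from Lemma 4.3. Use the $2n$ lines $p_i^\perp,a_i^\perp$ as division points. These lines do not all coincide, since otherwise $H$ would vanish on their common line. So $\sin\ell_j>0$ for some $j$, and

$$\sum_iw_i\mathcal Q(V_i)=\mathcal Q(H)>0. \tag{4.10}$$

By Lemma 4.5 this is impossible for $\vartheta=\Theta_n$. Hence $\vartheta_n\le\Theta_n$. In view of Proposition 4.6, it remains to show that $\vartheta_n=\Theta_n$ cannot hold for a power of two.

Suppose that $\vartheta_n=\Theta_n$, and take the configurations above for a sequence $\vartheta\uparrow\Theta_n$. All the data are bounded. After passing to a subsequence, the triples, weights and ordered division points converge, and by (4.10) a fixed index $i_0$ has $\mathcal Q(V_{i_0})>0$ throughout. By Lemma 4.5(a), the tilt of this triple is less than $\pi-\vartheta$.

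In the limit we obtain $\Theta_n$-triples with $H\ge0$ and $\mathcal Q(V_{i_0})\ge0$, and the tilt of triple $i_0$ is at most $\pi-\Theta_n$. Lemma 4.5(b) shows that all arcs have length $\ell_*$. In particular, the $2n$ limiting lines are distinct, so no tilt equals $\pi/2$.

Now $0\le\mathcal Q(H)=\sum_iw_i\mathcal Q(V_i)\le0$. Thus $H(e(\mu_j))=0$ for all $j$, and $\mathcal Q(V_i)=0$ whenever $w_i>0$. By the equality statements of Lemma 4.5, each such $i$ has $a_i\perp p_i$ and $b_i=p_i/t$. Writing $p_i=e(\phi_i)$, we get

$$2H(e(\phi))=\frac1t+\frac1t\sum_iw_i\cos2(\phi-\phi_i)-\sum_iw_i|\sin2(\phi-\phi_i)|. \tag{4.11}$$

On the $j$th arc, (4.11) is $1/t$ plus a linear combination of $\cos2\phi$ and $\sin2\phi$. It has the minimum value zero at $\mu_j$, so on this arc it equals $(1-\cos2(\phi-\mu_j))/t$. Hence (4.11) has period $\ell_*$. Its derivative jumps by $-4w_i$ at the division point $p_i^\perp$, and periodicity forces $w_i=1/n$ for every $i$.

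The shift $\phi\mapsto\phi+\pi/2=\phi+n\ell_*$ preserves the left side of (4.11) and the last sum, and it changes the sign of the first sum. So the first sum vanishes identically, that is,

$$\sum_{i=1}^ne^{2\mathrm i\phi_i}=0.$$

The $2n$ points $\phi_i$ and $\phi_i+\pi/2$ are equally spaced modulo $\pi$. Up to a common factor, the numbers $\pm e^{2\mathrm i\phi_i}$ are therefore all the $2n$th roots of unity. Thus $\zeta=e^{\mathrm i\pi/n}$ satisfies $\sum_{j=0}^{n-1}\pm\zeta^j=0$ for some choice of signs. If $n$ is a power of two, the minimal polynomial of $\zeta$ over $\mathbb Q$ is $z^n+1$, and no such relation exists. □

## 5. Examples

Table 1 compares the three sectors. Its first row follows from Proposition 2.2, its second from Theorem 4.8 and its third from [10]. For $n=4$ we use $L_4=2+\sqrt6-\sqrt2$; see [14].

**Table 1.** Half-angles of the eigenvalue sectors, in degrees.

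| | $n=3$ | $n=4$ | $n=5$ | $n=6$ | $n\to\infty$ |
|---|---|---|---|---|---|
| Diagonal $X$ | 90 | 90 | 90 | 90 | 90 |
| Arbitrary $X$ | 112.62 | between 113.23 and 113.69 | 114.18 | 114.44 | 115.04 |
| All P-matrices | 120 | 135 | 144 | 150 | 180 |

**Example 5.1** (the unscaled method can stall). Let $\Omega=X=I$, $\Delta=\operatorname{diag}(1,-1)$, $v=(1,-1)^T$ and

$$M=\begin{pmatrix}1&3\\3&10\end{pmatrix}.$$

This matrix is symmetric positive definite, but $v^TJ_\Delta v=-2$. By Theorem 3.2 the line search fails for some $q$ and $u_0$. By the proof of Proposition 2.2, taking $\Omega=\omega I$ with large $\omega$ removes the failure.

**Example 5.2** (eigenvalues in the left half-plane). Let $\Omega=21I$ and

$$M=\begin{pmatrix}5&20&-4\\-4&5&20\\20&-4&5\end{pmatrix},\qquad X=\begin{pmatrix}4&-1&3\\3&4&-1\\-1&3&4\end{pmatrix}.$$

Up to scalar factors, this is the construction of Lemma 4.7 for an equilateral triangle. The eigenvalues of $M$ are $21$ and $-3\pm12\sqrt3\,\mathrm i$, so no diagonal preconditioner satisfies (2.5).

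Since $XM=21X^T$, each column of $XJ_\Delta/42$ is the corresponding column of $X$ or of $X^T$. The symmetric part of $XJ_\Delta/42$ has diagonal entries $4$, and its entries above the diagonal are $1,1,1$ or a permutation of $3,-1,1$. Its eigenvalues are $6,3,3$ or $7,(5\pm\sqrt{17})/2$. So $G$ is strongly monotone with modulus $21(5-\sqrt{17})>18$.

Now $\|X\|=6$, and $u\mapsto|u|+u$ has Lipschitz constant $2$. Theorem 3.1 therefore also covers every nonlinear $f(x)=Mx+\Phi(x)$ in which $\Phi$ has Lipschitz constant at most $3/2$.

**Example 5.3** (a P-matrix out of reach). The matrix

$$M=\begin{pmatrix}1&8&0\\0&1&8\\8&0&1\end{pmatrix}$$

has determinant $513$, and its other principal minors equal $1$. It has the eigenvalue $-3+4\sqrt3\,\mathrm i$, whose argument exceeds $\Theta_3=\pi-\arctan(12/5)$ because $4\sqrt3/3<12/5$. So for every $\Omega$ and $X$, the line search fails for some $q$ and $u_0$.

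## 6. Conclusions

For a fixed LCP matrix, preconditioned MBNLS succeeds for all constant vectors and starting points exactly when the preconditioned modulus map is strongly monotone. The eigenvalues for which this can be arranged form an open sector. For $n\ge3$, its half-angle equals $2\arctan\left(n\sin\frac\pi{2n}\right)$ precisely when $n$ is not a power of two. By Remark 2.3, the same sector describes the modulus-based splitting iterations that are contractions in an inner-product norm.

The theorem describes the union of the spectra, so a matrix with its spectrum inside the sector need not be admissible. For powers of two $n\ge4$, we have located $\vartheta_n$ to within $O(n^{-8})$ but have not found its exact value. The polygon problem is also difficult in these orders: its cases $n=16,32,64$ received computer-assisted proofs only recently [15].
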